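# Targeting the Poverty Headcount with Imperfect Information: Sharp Regret Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** How well can a transfer program reduce the poverty rate when it sees only noisy income predictions? I study this question in the empirical Bayes model of Yamin (2025), with bounded conditional mean incomes, independent Gaussian errors, and a budget proportional to the number of households $n$. For the headcount, and for every Foster–Greer–Thorbecke index with exponent below one, the minimax Bayes regret is of exact order $(\log\log n)^2/\log n$. The usual empirical Bayes rule can miss this rate, and under the headcount its regret need not vanish. Adding a small margin to all transfers and financing it by serving fewer households attains the rate. The same upper bound holds for every monotone, lower semicontinuous poverty index on which no household has more than $O(1/n)$ influence. Yamin's $O(1/\log n)$ guarantee for the squared gap cannot be extended to any exponent below one, by any rule, even with constants that depend on the income distribution. With a fixed benefit menu whose top payment lies between the per capita budget and the poverty line, worst-case headcount regret stays bounded away from zero.

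**Keywords:** Poverty targeting, Empirical Bayes, Minimax regret, Deconvolution.

## 1 Introduction

Antipoverty programs are often judged by the number of people they lift above the poverty line. This criterion is unforgiving of small errors. A transfer that slightly exceeds a household's poverty gap wastes a little money, while one that falls slightly short does nothing for the headcount. A government that relies on predicted incomes faces both risks.

Yamin (2025) treats targeting with predicted incomes as an empirical Bayes problem. His rule fits the income distribution by nonparametric maximum likelihood (NPMLE) and chooses the allocation that would be optimal if the fit were correct. Under the Foster–Greer–Thorbecke (FGT) index with exponent $\alpha=2$, bounded incomes, and a scarce budget, he bounds its regret by $O(1/\log n)$. Under quadratic loss, he also obtains vanishing regret when transfers come from a fixed menu. This paper asks how far these guarantees extend toward the headcount, which is the case $\alpha=0$.

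I first show that the rule itself does not extend. In a simple example, and with probability bounded away from zero, it spends almost the whole budget and lifts only $O(\sqrt n)$ households out of poverty. A policymaker who knows the income distribution lifts a fixed share of the population.

My main result identifies the best possible rate. For every $0\le\alpha<1$, the minimax regret is of order
$$
r_n:=\frac{(\log\log n)^2}{\log n}.
$$
It is attained by a *padded* rule, which raises each empirical Bayes transfer by a margin of order $r_n$ and then cancels the largest transfers until the budget balances. The upper bound requires no convexity, continuity, or additivity of the index. The lower bound covers all rules. It also holds along a subsequence, up to an arbitrarily slowly vanishing factor, at a topologically generic fixed income distribution.

A menu limits the policymaker's ability to pad. When payments are multiples of a sufficiently small step $h$, the minimax regret is of order $r_n+h$. With a fixed menu, worst-case headcount regret does not vanish, provided the top payment lies between the per capita budget and the poverty line.

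The closest earlier result is Yamin's one-sided bound, which builds on Soloff, Guntuboyina, and Sen (2025). Bourguignon and Fields (1990, 1997) study the headcount and other discontinuous objectives with known incomes. Sahoo et al. (2026) consider poverty rate and poverty gap objectives when policies are learned from consumption surveys. In empirical Bayes theory, Chen and Wu (2026) obtain sharp, nearly parametric regret under squared error, and Xie (2026) shows that posterior quantiles can be learned only at logarithmic rates. I know of no earlier minimax rate for the headcount in this model.

The analysis draws on two further ideas. The resolution $\log\log n/\log n$ of Gaussian deconvolution on a bounded interval appears in Wu and Yang (2020). The additional logarithm in my upper bound is the one in Zolotarev's (1971) smoothing inequality for the Lévy distance, whose necessity is studied by Zaitsev (1987). The main work here is to show that this factor is a cost of the allocation problem itself. The lower bound matches moments, as in Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011), but uses a one-sided construction that hides a small group of slightly poorer households.

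Section 2 sets out the model. Section 3 examines the empirical Bayes rule, Section 4 introduces padding, and Section 5 gives the lower bounds. Section 6 concludes, and Appendix A contains all proofs.

## 2 Poverty Targeting Model

### 2.1 Setup

Fix a poverty line $z>0$, an income bound $M\ge z$, and a per capita budget $b\in(0,z)$. Let $\mathcal G$ be the set of probability distributions on $[0,M]$.

**Assumption 2.1 (Signals and prior).** The conditional mean incomes $\mu_1,\dots,\mu_n$ are independent draws from an unknown $G\in\mathcal G$. Given them, the predictions $Y_i\sim N(\mu_i,\sigma_i^2)$ are independent. The $\sigma_i$ are known and lie in a fixed interval $[\sigma_{\min},\sigma_{\max}]\subset(0,\infty)$.

For a set of payment levels $\mathcal C$, an allocation $\tau\in\mathcal C^n$ is feasible if $\sum_i\tau_i\le nb$. Except in Section 5.3, the set is $\mathcal C_h=\{0,h,2h,\dots,z\}$ with $z/h$ an integer, or $\mathcal C_0=[0,z]$. The case $h=0$ is the unrestricted problem, since nobody needs more than $z$. The step $h$ may depend on $n$. A rule maps the predictions to a feasible allocation and may be randomized.

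**Notation.** Put $k=\log n/\log\log n$, so that $r_n\sim(\log k)/k$. Write $x_+^\alpha=x^\alpha 1\{x>0\}$, including when $\alpha=0$. Positive constants $c$ and $C$ may change from line to line. They depend on the fixed parameters of the model, but not on $n$, $h$, $G$, or the vector $\sigma$.

### 2.2 Targeting Objective

As in Yamin's one-sided analysis, poverty is evaluated at conditional mean incomes. The loss is $\Phi(\mu+\tau)$ for a poverty index $\Phi$.

**Assumption 2.2 (Poverty index).** The function $\Phi:\mathbb R_+^n\to\mathbb R$ is lower semicontinuous, is nonincreasing in each income, and depends on $y_i$ only through $\min\{y_i,z\}$. Changing one income changes $\Phi$ by at most $\kappa/n$, for a fixed $\kappa$.

The index of Foster, Greer, and Thorbecke (1984),
$$
\Phi_\alpha(y)=\frac1n\sum_{i=1}^n(z-y_i)_+^\alpha,
$$
satisfies this assumption with $\kappa=z^\alpha$ for every $\alpha\ge0$.

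For $H\in\mathcal G$, let $Q_H(\tau)$ be the posterior expected loss computed under the prior $H$. The oracle rule $\tau_G^\star$ minimizes $Q_G$ over feasible allocations. Minimizers exist by lower semicontinuity and are selected measurably (Brown and Purves, 1973). The Bayes regret of a rule $\delta$ is
$$
\operatorname{BR}_n(\delta,G)=\mathbb E_G\big[\Phi(\mu+\delta(Y))-\Phi(\mu+\tau_G^\star(Y))\big].
$$

### 2.3 Estimating the Prior

Let $f_{H,\sigma}$ be the density of $H*N(0,\sigma^2)$, and let $\ell_n(H)=n^{-1}\sum_i\log f_{H,\sigma_i}(Y_i)$.

**Assumption 2.3 (Approximate NPMLE).** For a fixed $C_\ell>0$, the estimator $\hat G\in\mathcal G$ satisfies
$$
\ell_n(\hat G)\ge\sup_{H\in\mathcal G}\ell_n(H)-C_\ell(\log n)^2/n .
$$

This is the likelihood tolerance of Yamin's Appendix B. The empirical Bayes rule $\hat\tau^{\rm EB}$ minimizes $Q_{\hat G}$ over feasible allocations. Assumptions 2.1–2.3 are maintained throughout.

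## 3 Failure of the Empirical Bayes Rule

When $\alpha<1$, the last dollar that closes a poverty gap is the most valuable one. The empirical Bayes rule therefore aims exactly at the income levels in its fitted prior, and a slight overestimate of those levels is costly.

**Proposition 1 (Regret without a margin).** *Let $h=0$ and $\Phi=\Phi_\alpha$.*

*(i) Let $\alpha=0$, let every $\sigma_i$ equal a fixed $\sigma$, and let $G$ be a point mass at some $u\in(0,z-b)$. Let $\hat G$ be the exact NPMLE over $\mathcal G$. For large $n$, with probability bounded away from zero, $\hat\tau^{\rm EB}$ lifts at most $z\sqrt n/\sigma$ households out of poverty. The oracle lifts $\lfloor nb/(z-u)\rfloor$. Hence $\liminf_n\operatorname{BR}_n(\hat\tau^{\rm EB},G)>0$.*

*(ii) Let $0<\alpha<1$. For large $n$, $\sup_G\operatorname{BR}_n(\hat\tau^{\rm EB},G)\le Cr_n^\alpha$. For every $\eta>0$, there is an estimator satisfying Assumption 2.3 for which this supremum is at least $(\log n)^{-\alpha-\eta}$ for all large $n$.*

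Part (ii) shows that $\alpha$ is the best exponent that the likelihood condition can guarantee. Its lower bound concerns a particular approximate maximizer, and I do not claim it for the exact NPMLE.

## 4 Padded Empirical Bayes Rules

For a feasible $\tau$ and a margin $\Delta>0$, construct $\operatorname{pad}_\Delta(\tau)$ in two steps.

1. Replace every $\tau_i$, including the zeros, by the smallest payment level that is at least $\min\{\tau_i+\Delta,z\}$.
2. While spending exceeds $nb$, set a largest remaining transfer to zero.

The first step adds at most $n(\Delta+h)$ to spending. Each transfer cancelled in the second step exceeds $b$. At most $n(\Delta+h)/b+1$ transfers are therefore cancelled.

The padded rule is
$$
\hat\tau^{\rm pad}=\operatorname{pad}_{\Delta_n}(\hat\tau^{\rm EB}),\qquad \Delta_n=120Mr_n .
$$

**Proposition 2 (Regret of the padded rule).** *For every index satisfying Assumption 2.2, every step $h$, and all large $n$,*
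$$
\sup_{G\in\mathcal G}\operatorname{BR}_n(\hat\tau^{\rm pad},G)\le C(r_n+h).
$$

The poverty rate $G([0,z))$ cannot be estimated uniformly well, because mass just below the line is indistinguishable from mass at the line. Targeting asks for less. It is enough to know the distribution function up to a small horizontal shift and a small vertical error. The margin absorbs the horizontal shift, and it costs only a proportional reduction in coverage.

## 5 Lower Bounds

### 5.1 Minimax Regret

**Proposition 3 (Sharp rate).** *Let $\Phi=\Phi_\alpha$ with $0\le\alpha<1$. There is a constant $c_*>0$ such that, for all large $n$ and all steps $0\le h\le c_*k^{-\alpha}$,*
$$
c(r_n+h)\le\inf_\delta\sup_{G\in\mathcal G}\operatorname{BR}_n(\delta,G)\le C(r_n+h).
$$

With unrestricted transfers, the rate is the same for every $\alpha<1$. Up to constants, no index satisfying Assumption 2.2 is harder to target than the headcount.

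The following calculation explains the rate. The predictions reveal about $k$ moments of $G$. A group of mass $w$ can then be hidden at distance $d$ below a cluster of incomes, provided $w\lesssim e^{-Ckd}$. Ignoring the group costs about $wd^\alpha$, and raising transfers to cover it costs about $d$. The policymaker faces a dilemma when $w\approx d^{1-\alpha}$. Such a group can be hidden for $d$ as large as a multiple of $(\log k)/k$, which exceeds the deconvolution resolution $1/k$ by the factor $\log k$.

### 5.2 Fixed Priors

Yamin's bound allows its constant to depend on $G$, so a minimax result alone does not rule out an extension. His strict scarcity condition here says that $G$ belongs to
$$
\mathcal G_b=\{G\in\mathcal G: G([0,z-b))>0\}.
$$
Give this set the weak topology. A subset is *residual* if it contains a countable intersection of dense open sets. Residual subsets of $\mathcal G_b$ are dense by Baire's theorem.

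**Proposition 4 (No faster rate at a generic prior).** *Let $h=0$ and $\Phi=\Phi_\alpha$ with $0\le\alpha<1$. Fix a sequence of noise vectors, a sequence of rules $\delta_n$, and positive numbers $a_n=o(r_n)$. For every $G$ in a residual subset of $\mathcal G_b$,*
$$
\limsup_{n\to\infty}\operatorname{BR}_n(\delta_n,G)/a_n=\infty .
$$

Taking $a_n=1/\log n$ shows that no rule has Yamin's one-sided guarantee at any exponent below one.

### 5.3 Fixed Benefit Menus

The menus in Yamin's Appendix C need not be fine or equally spaced. They include a single common grant.

**Proposition 5 (Impossibility with a fixed menu).** *Let $\mathcal C=\{0,c_1,\dots,c_J\}$ be fixed, with $0<c_1<\dots<c_J$ and $b<c_J<z$. Under the headcount,*
$$
\liminf_{n\to\infty}\ \inf_\delta\sup_{G\in\mathcal G}\operatorname{BR}_n(\delta,G)>0 .
$$

The oracle is restricted to the same menu. This regret is therefore additional to the loss from having few payment levels.

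## 6 Conclusion

For the headcount and the other FGT indices with $\alpha<1$, the minimax cost of not knowing the income distribution is of order $(\log\log n)^2/\log n$. A common margin on top of the empirical Bayes transfers attains this rate. Fixing the payment levels in advance can make uniformly good headcount targeting impossible.

These results are asymptotic, and the constant in the margin was chosen for the proof rather than for practice. The lower bounds exploit sharp concentrations of income and say nothing about classes of smooth distributions. I also do not claim that Proposition 2 is sharp for $\alpha\ge1$.

## Appendix A. Proofs and Supporting Results

Throughout, $n$ is large and $m=\lceil5k\rceil$. The Hermite polynomials satisfy $e^{tx-t^2/2}=\sum_jt^j\mathrm{He}_j(x)/j!$. They are orthogonal under $N(0,1)$, with squared norms $j!$. The lemmas in Section A.2 do not rely on the propositions.

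### A.1 Proofs of Main-Text Results

**Proof of Proposition 1.** *(i)* Put $Z_i=(Y_i-u)/\sigma$ and $S_j=n^{-1}\sum_i\mathrm{He}_j(Z_i)$. Consider the event
$$
1<\sqrt nS_1<2,\qquad \frac{S_2}2+\sum_{j\ge3}\frac{(M/\sigma)^{j-2}|S_j|}{j!}<0 .
$$
Any finite collection of the $\sqrt nS_j$ converges in law to independent $N(0,j!)$ variables. Since $\mathbb E\sqrt n|S_j|\le\sqrt{j!}$, the tail of the series, multiplied by $\sqrt n$, is small in $L^1$ uniformly in $n$. Thus $\sqrt nS_1$, $\sqrt nS_2$, and $\sqrt n$ times the series converge jointly to independent finite limits, the first two being normal. The event therefore has probability bounded away from zero.

On this event, the sample mean $\bar Y=u+\sigma S_1$ lies in $(0,z-b)$. For $v\in[0,M]$ with $t=(v-\bar Y)/\sigma\ne0$,
$$
\frac1n\sum_i\frac{\phi_\sigma(Y_i-v)}{\phi_\sigma(Y_i-\bar Y)}
=e^{-tS_1}\Big(1+tS_1+\sum_{j\ge2}\frac{t^jS_j}{j!}\Big)<1,
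$$
where $\phi_\sigma$ is the $N(0,\sigma^2)$ density. Integrating in $v$ and applying Jensen's inequality shows that the point mass at $\bar Y$ is the unique NPMLE.

Any allocation optimal for this prior pays at least $z-\bar Y$ to $\lfloor nb/(z-\bar Y)\rfloor$ households. Less than $z$ remains after these base payments. Each household actually lifted needs at least $\sigma S_1>\sigma/\sqrt n$ from the remainder, which gives the count. Under a point mass prior the oracle knows all incomes, so the loss difference is nonnegative off the event as well.

*(ii)* The function $x_+^\alpha$ is $\alpha$-Hölder. On the event of Lemma A.2, inequality (A.3), applied in both directions, gives $\sup_\tau|Q_G(\tau)-Q_{\hat G}(\tau)|\le\Delta_n^\alpha+C\bar A\Delta_n$. Posterior regret is at most twice this quantity. The event fails with probability at most $C/n$, and the upper bound follows.

For the lower bound, let $\eta'=\min\{\eta,1-\alpha\}/4$. Fix a $\rho$-regular prior, as defined before Lemma A.5. Apply Lemmas A.4 and A.5 with
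$$
d=k^{-1-\eta'},\qquad w=k^{-\eta'},\qquad R=1/k,\qquad q=\lceil3/\eta'\rceil .
$$
Then $\varepsilon=O(k^{-3})$ and $\xi+\bar x=o(d)$.

Let $\hat G=G_0$ whenever $G_0$ satisfies the inequality in Assumption 2.3, and let $\hat G$ be an exact NPMLE otherwise. By Lemma A.1(i), the resulting rule has regret at most $C/n$ under $G_0$. Inequality (A.5) forces $\pi_0\to0$, so $\pi_1\to1$. By (A.6), the regret under $G_1$ is at least $cwd^\alpha-Cd\ge(\log n)^{-\alpha-\eta}$. QED.

**Proof of Proposition 2.** Let $E_n=C\bar A\Delta_n+\kappa(\Delta_n+h)/b+\kappa/n$. On the event of Lemma A.2, apply (A.4), the optimality of $\hat\tau^{\rm EB}$, and (A.4) again:
$$
Q_G(\hat\tau^{\rm pad})\le Q_{\hat G}(\hat\tau^{\rm EB})+E_n
\le Q_{\hat G}(\operatorname{pad}_{\Delta_n}(\tau_G^\star))+E_n
\le Q_G(\tau_G^\star)+2E_n .
$$
The complementary event has probability at most $C/n$, and posterior regret never exceeds $\kappa$. Taking expectations and using $\mathbb E\bar A\le C$ gives the bound. QED.

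**Proof of Proposition 3.** The upper bound is Proposition 2. For the lower bound, take a $\rho$-regular prior $G^\circ$, and let $c,C$ be the constants of Lemma A.5. Set $K_0=1+3C/c$. Given $d\ge1/k$, put
$$
T=\max\{d,h\},\quad w=K_0Td^{-\alpha},\quad R=9d,\quad q=\lceil27md/\rho\rceil+q_0 .
$$
In Lemma A.4 we then have $\varepsilon\le3^{-q_0}$ and $\bar d\le2d$. Hence $\xi\le2K_03^{-q_0}T$ and $\bar x\le2\cdot12^qwd$. Fix the integer $q_0$ so that $C\xi\le cT/6$.

Let $d_0=\gamma(\log k)/k$, where $\gamma=\rho(1-\alpha)/(324\log12)$. There are two cases.

- If $h\le d_0$, take $d=d_0$. Since $m\le6k$, we have $12^q=O(k^{(1-\alpha)/2})$, while $w=K_0d_0^{1-\alpha}$. Thus $12^qw\to0$ and $\bar x=o(T)$.
- If $d_0<h\le c_*k^{-\alpha}$, take $d=1/k$. Then $q$ is bounded and $w\le K_0c_*$, so $12^qw\le1/2$ for small $c_*$. Also $\bar x\le1/k=o(T)$.

Lemma A.5 applies in both cases. For any rule, one of $\pi_0,\pi_1$ is at least $1/3$, so
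$$
\max_{j=0,1}\operatorname{BR}_n(\delta,G_j)\ge cT/3-C(\xi+\bar x+1/n)\ge cT/12 .
$$
Here $T=\max\{d_0,h\}$, which is of order $r_n+h$.

It remains to supply $G^\circ$ with $\rho$ independent of $h$. Take $\rho=\min\{1,(z-b)/8\}$ and $c_*\le\rho$. Let $G^\circ$ be the point mass at $z-g$, where $g$ is the smallest payment level that is at least $(b+z)/2$. This prior is $\rho$-regular. QED.

**Proof of Proposition 4.** The set $\mathcal G_b$ is open in the compact metric space $\mathcal G$. Its finitely supported members with no atom at $0$, $z$, or $M$ are dense in it. Each such $G^\circ$ is $\rho$-regular for some $\rho$.

The first case of the preceding proof gives priors $G^{(n)}$ with $\operatorname{BR}_n(\delta_n,G^{(n)})\ge c(G^\circ)r_n$. They converge to $G^\circ$ in total variation, by Lemma A.4(a) and $12^qw\to0$.

Next, for fixed $n$ and $G$,
$$
\liminf_{H\to G}\operatorname{BR}_n(\delta_n,H)\ge\operatorname{BR}_n(\delta_n,G)-\kappa/n .
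$$
To see this, note that the risk of $\delta_n$ at a given income vector is bounded and, by Fatou's lemma, lower semicontinuous in that vector. Its Bayes risk is therefore weakly lower semicontinuous in the prior. For the oracle, use the rule $\operatorname{pad}_\Delta(\tau^\star_G)$ under $H$. As $H\to G$, the two priors are eventually $\Delta$-close, and the laws of $Y$ converge in total variation. By (A.4), the upper limit of the oracle risk under $H$ is at most the oracle risk under $G$ plus $C\Delta+\kappa/n$. Let $\Delta\downarrow0$.

For each integer $j$, let $O_j$ be the interior of
$$
\{G\in\mathcal G_b:\operatorname{BR}_n(\delta_n,G)>ja_n\text{ for some }n\ge j\}.
$$
Since $ja_n+\kappa/n=o(r_n)$, the prior $G^{(n)}$ lies in $O_j$ for all large $n$. Each $O_j$ is thus open and dense. The conclusion holds on $\bigcap_jO_j$. QED.

**Proof of Proposition 5.** Constants in this proof may depend on the menu. Let $G_0$ put equal mass on $z$ and $z-c_J$. Let $G_\zeta$ shift both incomes down by $\zeta$, where $0<\zeta<\min\{c_1,z-c_J\}$. Under $G_0$, a household is lifted exactly when it is of the poorer type and receives $c_J$. Under $G_\zeta$, it is lifted exactly when it is of the richer type and receives any positive payment.

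Let $p_i$ be the posterior probability of the poorer type under $G_0$, and put
$$
V_0(\tau)=\frac1n\sum_ip_i1\{\tau_i=c_J\},\qquad V_1(\tau)=\frac1n\sum_i(1-p_i)1\{\tau_i>0\}.
$$
As $\zeta\downarrow0$ at fixed $n$, the law of types and signals converges in total variation to that under $G_0$. The worst-case regret of $\delta$ is therefore at least
$$
\tfrac12\sum_{j=0,1}\mathbb E_{G_0}\big[\max V_j-V_j(\delta)\big],
$$
where the maxima are over feasible allocations.

Let $\theta=b/c_J<1$. The log odds of $p_i$ equal $-c_J(Y_i-z+c_J/2)/\sigma_i^2$. By independence, there are constants $\epsilon>0$ and $\epsilon'\in(0,\theta)$ such that, with probability tending to one, at least $\lceil\theta n\rceil$ households have $p_i\ge3\epsilon$ and at least $\epsilon'n$ have $p_i\le\epsilon$. Work on this event, and let $p^*\ge3\epsilon$ be the $\lceil\theta n\rceil$-th largest $p_i$.

For a feasible $\tau$, let $ns$ count the households with $\tau_i=c_J$ and $p_i>2\epsilon$. With $U=n^{-1}\sum_i(p_i-p^*)_+$,
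$$
\max V_0\ge U+\theta p^*-1/n,\qquad V_0(\tau)\le U+sp^*+2\epsilon(\theta-s).
$$
Hence $\max V_0-V_0(\tau)\ge\epsilon(\theta-s)-1/n$. This is bounded away from zero if $\theta-s\ge\epsilon'c_1/(2c_J)$.

Otherwise $s\ge\epsilon'/2$, and the remaining budget serves fewer than $\epsilon'n/2$ households. We can then move $\lfloor\epsilon'n/2\rfloor$ grants from households with $p_i>2\epsilon$ to unserved households with $p_i\le\epsilon$. This raises $V_1$ by at least $\epsilon\lfloor\epsilon'n/2\rfloor/n$. One of the two regrets is therefore bounded away from zero on the event. QED.

### A.2 Supporting Lemmas

Write $\beta_j(H)=\int u^jdH(u)$ and $\lambda(u)=\exp\{yu/\sigma^2-u^2/(2\sigma^2)\}$. Choose $A(y)=e^{C(1+|y|)}$ so that $1/A\le\lambda\le A$ and $|\lambda'|\le A$ on $[0,M]$, for all permitted $\sigma$. Put $\bar A=n^{-1}\sum_iA(Y_i)^2$, so that $\mathbb E_G\bar A\le C$. We have
$$
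\frac{f_{H,\sigma}(y)}{\phi_\sigma(y)}=\int\lambda\,dH=\sum_{j\ge0}\frac{\beta_j(H)\,\mathrm{He}_j(y/\sigma)}{\sigma^jj!}. \tag{A.1}
$$
Stirling's formula gives
$$
\sum_{j>m}\frac{(M/\sigma_{\min})^j}{\sqrt{j!}}=n^{-5/2+o(1)}\le n^{-2}. \tag{A.2}
$$
In particular, two priors in $\mathcal G$ with the same first $m$ moments induce laws of $Y$ within $1/n$ in total variation.

The first lemma is a standard covering argument in the manner of Ghosal and van der Vaart (2001). Let $\mathsf h^2(G,H)=1-\int(f_{G,\sigma_{\max}}f_{H,\sigma_{\max}})^{1/2}$.

**Lemma A.1 (Likelihood bounds).** *Uniformly in $G\in\mathcal G$, with probability at least $1-C/n$: (i) $\sup_H\ell_n(H)-\ell_n(G)\le C_\ell(\log n)^2/n$, and (ii) $\mathsf h^2(G,\hat G)\le C(\log n)^2/n$.*

**Proof.** Partition $\mathcal G$ according to the values of $\lfloor n^2\beta_j(H)\rfloor$ for $j\le m$. The number $N$ of classes satisfies $\log N=O(m\log n)=o((\log n)^2)$. For $H,H'$ in the same class, (A.1) gives
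$$
|\log f_{H,\sigma}(y)-\log f_{H',\sigma}(y)|\le A(y)\sum_j\frac{t_j|\mathrm{He}_j(y/\sigma)|}{\sigma^jj!},
$$
where $t_j=n^{-2}$ for $j\le m$ and $t_j=M^j$ otherwise. By $f_{G,\sigma}\le A\phi_\sigma$, Cauchy–Schwarz, and (A.2), the right side has expectation at most $Cn^{-2}$. So with probability at least $1-C/n$, the function $n\ell_n$ varies by at most one within every class. The same expansion gives $\mathsf h^2(H,H')\le Cn^{-2}$ within a class.

Choose one representative $H$ from each class, and let $\Lambda_H=e^{n(\ell_n(H)-\ell_n(G))}$. Then $\mathbb E\Lambda_H=1$. Adding noise increases Hellinger affinity, so $\mathbb E\Lambda_H^{1/2}\le e^{-n\mathsf h^2(G,H)}$. By Markov's inequality, with probability at least $1-2/n$, all representatives satisfy
$$
\Lambda_H\le nN,\qquad \Lambda_H^{1/2}\le nNe^{-n\mathsf h^2(G,H)} .
$$
The first inequality gives (i). The representative of $\hat G$ has $\log\Lambda_H\ge-C_\ell(\log n)^2-1$. The second inequality and the triangle inequality for $\mathsf h$ then give (ii). QED.

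Let $F_H$ denote the distribution function of $H$. Call $H$ and $K$ *$\Delta$-close* if, for all $a$,
$$
F_H(a)\le F_K(a+\Delta)+\Delta\quad\text{and}\quad F_K(a)\le F_H(a+\Delta)+\Delta .
$$
This says that their Lévy distance is at most $\Delta$.

**Lemma A.2 (Accuracy up to a shift).** *Uniformly in $G\in\mathcal G$, with probability at least $1-C/n$, the priors $G$ and $\hat G$ are $\Delta_n$-close.*

**Proof.** Work on the event of Lemma A.1 and write $s=\sigma_{\max}$. Under $f_{H,s}$, the polynomial $s^j\mathrm{He}_j(y/s)$ has mean $\beta_j(H)$. Its $L^2$ norm is at most
$$
\sum_{i\le j}\binom jiM^{j-i}s^i\sqrt{i!}\le(M+s\sqrt j)^j .
$$
For $j\le j_0:=\lfloor k/2\rfloor$, this is at most $n^{1/4+o(1)}$. Cauchy–Schwarz and Lemma A.1(ii) give $|\beta_j(G)-\beta_j(\hat G)|\le n^{-1/5}$ for these $j$.

Let $\psi$ be the difference of the two characteristic functions, and put $\Omega=j_0/(e^2M)$. For $|\omega|\le\Omega$, Taylor's theorem gives
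$$
\frac{|\psi(\omega)|}{|\omega|}\le e^\Omega n^{-1/5}+2M\frac{(\Omega M)^{j_0}}{j_0!}\le Ce^{-j_0}.
$$
Convolve both priors with $N(0,v^2)$, where $v=2\sqrt{\log k}/\Omega$. By Fourier inversion, the resulting distribution functions differ everywhere by at most
$$
\frac1{2\pi}\int\frac{|\psi(\omega)|}{|\omega|}e^{-v^2\omega^2/2}\,d\omega\le C\Omega e^{-j_0}+Ck^{-2}\le Ck^{-2}.
$$
The added noise exceeds $t=2v\sqrt{\log k}$ in absolute value with probability at most $2k^{-2}$. Hence $F_G(a)\le F_{\hat G}(a+2t)+Ck^{-2}$, and the same holds with the priors exchanged. Finally, $2t=(16e^2+o(1))Mr_n\le\Delta_n$ and $Ck^{-2}\le\Delta_n$. QED.

**Lemma A.3 (Padding).** *Let $H,K\in\mathcal G$ be $\Delta$-close. At every realization of $Y$ and for every feasible $\tau$,*
$$
Q_H(\tau+\Delta\mathbf 1)\le Q_K(\tau)+C\bar A\Delta, \tag{A.3}
$$
$$
Q_H(\operatorname{pad}_\Delta(\tau))\le Q_K(\tau)+C\bar A\Delta+\kappa(\Delta+h)/b+\kappa/n . \tag{A.4}
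$$

**Proof.** Closeness implies $\int|F_H-F_K|\le2(1+M)\Delta$. Fix household $i$, and extend its function $\lambda$ as a constant beyond $M$. For $a\ge0$, let
$$
N_H(a)=\int_{[0,a]}\lambda\,dH=\lambda(a)F_H(a)-\int_0^a\lambda'F_H .
$$
The last expression gives $N_H(a)\le N_K(a+\Delta)+CA(Y_i)\Delta$. It also shows that $N_H(M)$ and $N_K(M)$ differ by at most $CA(Y_i)\Delta$. Both are at least $1/A(Y_i)$. The posterior distribution functions therefore satisfy
$$
F_{H,i}(a)\le F_{K,i}(a+\Delta)+\epsilon_i,\qquad \epsilon_i=CA(Y_i)^2\Delta .
$$

Take independent uniform variables $U_i$, and set $\mu_i^K=F_{K,i}^{-1}(U_i)$ and $\mu_i^H=F_{H,i}^{-1}((U_i+\epsilon_i)\bmod1)$. These vectors have the two posterior laws. Whenever $U_i+\epsilon_i<1$, we have $\mu_i^H+\Delta\ge\mu_i^K$. The expected number of other coordinates is at most $\sum_i\epsilon_i$, so Assumption 2.2 gives (A.3).

Capping transfers at $z$ leaves the index unchanged, and rounding up cannot raise it. Each cancellation raises it by at most $\kappa/n$. The count in Section 4 now gives (A.4). QED.

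The next lemma constructs the hidden group. Positive values of $x$ will represent additional poverty.

**Lemma A.4 (A hidden group).** *Let $0\le\alpha<1$, $0<d\le\rho\le1$, $R\ge9d$, and $w>0$, and let $q\ge1$ be an integer. Put*
$$
\varepsilon=(3d/R)^qe^{3mR/\rho},\qquad \bar d=d+1/m .
$$
*If $\varepsilon\le1$ and $12^qw\le1/2$, there are probability distributions $H_0,H_1$ on $[-\rho,\rho]$ with the same first $m$ moments such that:*

*(a) $H_j(\{0\})\ge1-12^qw$ for $j=0,1$, and $H_1(\{d\})\ge w$;*

*(b) $\int|x|\,dH_j\le\bar x:=w(12^qd+\varepsilon\bar d)$ for $j=0,1$;*

*(c) $\int x_+^\alpha\,dH_0$ and $\int(x-d)_+^\alpha\,dH_1$ are both at most $\xi:=w\varepsilon\bar d^{\,\alpha}$.*

**Proof.** Interpolate a polynomial $P$ at the nodes $x_i=-id/q$, $0\le i\le q$. The value of the interpolant at $d$ is $\int P\,d\nu_1$ for a signed measure $\nu_1$ on these nodes. Lagrange's formula bounds its total variation by
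$$
\|\nu_1\|\le\sum_{i=0}^q\frac{(2q)^q}{i!(q-i)!}\le(4e)^q\le11^q .
$$

Suppose that $\deg P\le3m$ and $|P|\le1$ on $[-\rho,\rho]$. Bernstein's growth inequality gives, for complex $\zeta$,
$$
|P(\zeta)|\le\Big(|\zeta|/\rho+\sqrt{1+|\zeta|^2/\rho^2}\Big)^{3m}\le e^{3m|\zeta|/\rho}.
$$
Hermite's formula for the interpolation error, on the circle $|\zeta|=R$, then yields
$$
\Big|P(d)-\int P\,d\nu_1\Big|
=\frac1{2\pi}\Big|\oint\prod_{i=0}^q\frac{d-x_i}{\zeta-x_i}\,\frac{P(\zeta)}{\zeta-d}\,d\zeta\Big|
\le\frac R{R-d}\Big(\frac{2d}{R-d}\Big)^{q+1}e^{3mR/\rho}\le\varepsilon .
$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu_2$ on $[-\rho,\rho]$ with $\|\nu_2\|\le\varepsilon$ such that $P(d)=\int P\,d(\nu_1+\nu_2)$ whenever $\deg P\le3m$.

To concentrate $\nu_2$ near $d$, define
$$
K(x)=\frac{\sin((2m+1)t)}{(2m+1)\sin t},\qquad \sin t=\frac{x-d}{2\rho}.
$$
This is a polynomial of degree $2m$ with $K(d)=1$. On $[-\rho,\rho]$ it satisfies $|K(x)|\le\min\{1,\rho/(m|x-d|)\}$. Consequently $|xK(x)|\le\bar d$ and $x_+^\alpha|K(x)|\le\bar d^{\,\alpha}$.

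Let $\tilde\nu_i=K\nu_i$. Applying the preceding identity to $PK$ shows that $P(d)=\int P\,d(\tilde\nu_1+\tilde\nu_2)$ whenever $\deg P\le m$. Write $\mathrm D_x$ for the point mass at $x$, and set
$$
H_0=w(\tilde\nu_1^++\tilde\nu_2^+)+(1-a)\mathrm D_0,\qquad
H_1=w(\mathrm D_d+\tilde\nu_1^-+\tilde\nu_2^-)+(1-a)\mathrm D_0,
$$
where $a=w(\|\tilde\nu_1^+\|+\|\tilde\nu_2^+\|)\le12^qw$. These nonnegative measures have equal moments of orders $0,\dots,m$, and $H_0$ has mass one. Property (a) is immediate. Properties (b) and (c) follow from the bounds on $K$, because $\tilde\nu_1$ is supported on $[-d,0]$. QED.

For $0<\rho\le1$, call a finitely supported $G^\circ\in\mathcal G$ *$\rho$-regular* if:

- every atom has mass at least $\rho$ and lies at least $2\rho$ from the other atoms and from $0$, $z$, and $M$;
- the poverty gaps $g_1<\dots<g_L$ of its atoms below $z$ belong to $\mathcal C_h$, and $g_L\ge b+\rho$.

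**Lemma A.5 (No rule serves both priors).** *Let $\Phi=\Phi_\alpha$ with $0\le\alpha<1$. Let $G^\circ$ be $\rho$-regular, and take $H_0,H_1$ from Lemma A.4. Let $G_j$ be the law of $u-x$, where $u\sim G^\circ$ and $x\sim H_j$ are independent. Put $T=\max\{d,h\}$. For every rule $\delta$, there are $\pi_0,\pi_1\in[0,1]$ with $\pi_0+\pi_1\ge1-C/n$ such that*
$$
\operatorname{BR}_n(\delta,G_0)\ge cT\pi_0-C(\xi+\bar x+1/n), \tag{A.5}
$$
$$
\operatorname{BR}_n(\delta,G_1)\ge cwd^\alpha\pi_1-C(T+\xi+\bar x+1/n). \tag{A.6}
$$
*The constants may depend on $\rho$, but not on $d$, $w$, $q$, or $R$.*

**Proof.** Both priors belong to $\mathcal G$, and the atoms above $z$ remain nonpoor after the perturbation. The priors share their first $m$ moments, so the laws $P_0,P_1$ of $Y$ differ by at most $1/n$ in total variation.

*Step 1: The signal says little about $x$.* Let $p_{il}$ be household $i$'s posterior probability of the gap $g_l$, computed under $G^\circ$. Define
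$$
\Psi_j(\tau)=\frac1n\sum_{i,l}p_{il}\int(g_l+x-\tau_i)_+^\alpha\,dH_j(x).
$$
The laws $N(u-x,\sigma_i^2)$ and $N(u,\sigma_i^2)$ are within $|x|/\sigma_{\min}$ in total variation. The law of $(u_i,x_i,Y_i)$ is thus within $C\bar x$ of the law under which $Y_i$ is centered at $u_i$. Under that law, given $Y_i$, the variable $u_i$ follows its $G^\circ$-posterior and $x_i\sim H_j$ independently. Restoring the true marginal of $Y_i$ costs another $C\bar x$. The other signals are independent of this triple. Hence the Bayes risk under $G_j$ of any rule $\delta$ is within $C\bar x$ of $\mathbb E_j\Psi_j(\delta)$.

*Step 2: A common benchmark.* Put $g_0=0$, and call $g_0,\dots,g_L$ the knots. Let $\chi_l$ interpolate $t\mapsto(g_l-t)_+^\alpha$ linearly between the knots, with $\chi_l=0$ beyond $g_l$. Set
$$
\bar\Psi(\tau)=\frac1n\sum_{i,l}p_{il}\chi_l(\tau_i),\qquad
V=\min\Big\{\bar\Psi(\tau):\tau\in[0,z]^n,\ \sum_i\tau_i\le nb\Big\}.
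$$
The minimum is attained in $[0,g_L]^n$. On each box bounded by consecutive knots, the problem is a linear program with one additional constraint. Some minimizer therefore has at most one coordinate off the knots. Rounding that coordinate down shows that the best feasible knot-valued allocation $\tau^\circ$ satisfies $\bar\Psi(\tau^\circ)\le V+C/n$. This allocation uses only permitted payment levels.

Suppose household $i$ receives the knot $g_{l'}$. In $\Psi_0$, its integrals with $l<l'$ vanish. The integral with $l=l'$, if there is one, is at most $\xi$. Those with $l>l'$ are within $C\bar x$ of $\chi_l(g_{l'})$. The same upper bounds hold in $\Psi_1$ if the household receives at least $g_{l'}+d$. Thus
$$
\Psi_0(\tau^\circ)\le V+C(\xi+\bar x+1/n),\qquad
\Psi_1(\operatorname{pad}_d(\tau^\circ))\le V+C(T+\xi+\bar x+1/n). \tag{A.7}
$$

*Step 3: Excess loss above the benchmark.* For $t\in[0,z]$ and $|x|\le\rho$,
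$$
(g_l+x-t)_+^\alpha\ge\chi_l(t)-C|x|+\frac{1-\alpha}z\,(t-g_{l-1})_+\,(g_l+x-t)_+^\alpha . \tag{A.8}
$$
If $t\le g_{l-1}$, the left side is Lipschitz in $x$, because $g_l+x-t\ge\rho$. At $x=0$ it is at least $\chi_l(t)$ by concavity.

If $t>g_{l-1}$, put $v=t-g_{l-1}$ and $s=g_l-g_{l-1}+x\in[\rho,z]$. The inequality $(1-y)^{1-\alpha}\le1-(1-\alpha)y$ on $[0,1]$ gives
$$
(s-v)_+^\alpha\ge s^{\alpha-1}(s-v)_++(1-\alpha)\frac vs(s-v)_+^\alpha .
$$
The first term on the right is Lipschitz in $x$ and equals $\chi_l(t)$ at $x=0$. This proves (A.8).

Averaging (A.8) gives
$$
\Psi_j\ge\bar\Psi+cD_j-C\bar x,\qquad
D_j(\tau)=\frac1n\sum_{i,l}p_{il}(\tau_i-g_{l-1})_+\int(g_l+x-\tau_i)_+^\alpha\,dH_j(x). \tag{A.9}
$$

*Step 4: Wasted budget.* Call a household *typical* if $|Y_i|\le R_0$. Let $\mathcal T$ be the event that the share of atypical households is at most $\min\{b,\rho\}/(4z)$. For a large constant $R_0$, Chebyshev's inequality gives $P_j(\mathcal T)\ge1-C/n$. Typical households have $p_{il}\ge\rho/A(Y_i)^2\ge c$ for every $l$.

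For a feasible $\tau$, let $W(\tau)=b-n^{-1}\sum_i\min\{\tau_i,g_L\}$. This is the per capita budget that is unspent or paid in excess of the largest gap. Since $g_L\ge b+\rho$, at least $n\rho/(2z)$ households receive at most $g_L-\rho/2$. On $\mathcal T$, at least $n\rho/(4z)$ of them are typical.

Cap all transfers at $g_L$, and raise $\lfloor n\min\{W,\rho/4\}/z\rfloor$ of these typical households to $g_L$. This respects the budget, and each increase lowers $n\bar\Psi$ by at least $c$. Therefore
$$
\bar\Psi(\tau)\ge V+cW(\tau)-C/n\quad\text{on }\mathcal T. \tag{A.10}
$$

*Step 5: The dilemma.* Call a transfer *tight* if it lies within $d/2$ of one of $g_1,\dots,g_L$. Let $\mathcal E$ be the event that $\delta$ gives tight transfers to more than $nb/(4z)$ typical households. By the atom of $H_1$ at $d$, each such household contributes at least $cwd^\alpha$ to $nD_1$. Thus $D_1(\delta)\ge cwd^\alpha$ on $\mathcal E$.

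A permitted transfer $\tau_i$ that is not tight lies at least $T/2$ from each of $g_1,\dots,g_L$. If it exceeds $g_L$, it contributes at least $T/2$ to $nW$. Otherwise it lies in some interval $[g_{l-1},g_l)$, and
$$
(\tau_i-g_{l-1})(g_l-\tau_i)^\alpha\ge z^{\alpha-1}(\tau_i-g_{l-1})(g_l-\tau_i)\ge cT\tau_i .
$$
For $l=1$, the last inequality uses $g_0=0$. For $l\ge2$, both distances are at least $T/2$ and one is at least $\rho$.

Since $H_0(\{0\})\ge1/2$, every typical household with a transfer that is not tight contributes at least $cT\tau_i$ to $n(D_0+W)$. Unspent funds enter $W$ in full. On $\mathcal T\setminus\mathcal E$, tight transfers and atypical households together absorb at most half the budget. Hence $D_0(\delta)+W(\delta)\ge cT$ on that event.

Set $\pi_0=P_0(\mathcal T\setminus\mathcal E)$ and $\pi_1=P_1(\mathcal E)$. Their sum is at least $1-C/n$. At every realization, $\bar\Psi(\delta)\ge V$ and $D_j(\delta)\ge0$. Taking expectations in (A.9) and using (A.10) gives
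$$
\mathbb E_0[\Psi_0(\delta)-V]\ge cT\pi_0-C(\bar x+1/n),\qquad
\mathbb E_1[\Psi_1(\delta)-V]\ge cwd^\alpha\pi_1-C\bar x .
$$
Each oracle does at least as well as the corresponding rule in (A.7). Step 1 now yields (A.5) and (A.6). QED.
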